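# Exact simultaneous minimax estimation of general bandable covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Zhang and Zhou (2010) found that a tapering estimator of a bandable covariance matrix needs different bandwidths under the spectral and Frobenius norms. Xue and Zou (2013) found decay functions for which one bandwidth gives both optimal rates. We study this conflict for arbitrary estimators and at the level of exact asymptotic risk. For Gaussian data with $\log p$ small relative to the effective bandwidth, one estimator can be asymptotically minimax under both norms if and only if the decay is faster than every polynomial. For polynomial decay we find the exact best spectral risk compatible with Frobenius optimality. This risk can be beaten, but every estimator that beats it loses a polynomial factor under the Frobenius norm. For faster decay we find both minimax risks exactly, and the spectral one has a phase transition at log-normal decay. The optimal procedure tapers with the clipped decay function and then shrinks eigenvalues. In ultra-high dimensions the conflict disappears.

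*Keywords:* Covariance matrix; Exact minimax risk; Eigenvalue shrinkage; Frobenius norm; Spectral norm; Tapering

## 1. Introduction

When variables are ordered and distant ones are weakly correlated, a large covariance matrix can be estimated by banding [8] or tapering [12]. The optimal rates for this problem are well understood. Much less is known about the minimax risks themselves and the procedures that attain them.

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors and let $S=n^{-1}\sum_lX_lX_l^T$. An unknown mean would only replace $n$ by $n-1$. Write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $a_n\sim b_n$ if $a_n/b_n\to1$. Following Xue and Zou [22], we consider
$$\mathcal H=\{\Sigma\succeq0:\ |\sigma_{ij}|\le h(|i-j|)\text{ for }i\ne j;\ \lambda_{\max}(\Sigma)\le1\},$$
where $h$ is a decay function. For their space $\mathcal H(M_0,M)$, replace $h$ by $Mh/M_0$ and multiply all risks by $M_0^2$. Define
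$$R_s(\widehat\Sigma)=\sup_{\mathcal H}\mathbb E\|\widehat\Sigma-\Sigma\|^2,\qquad R_f(\widehat\Sigma)=\sup_{\mathcal H}p^{-1}\mathbb E\|\widehat\Sigma-\Sigma\|_F^2,$$
and let $R_s^*,R_f^*$ be their infima over all estimators. An estimator is *asymptotically minimax* under the spectral norm if $R_s(\widehat\Sigma)\sim R_s^*$, and likewise under the Frobenius norm.

For $h(t)=t^{-\alpha-1}$ and $p>n$, Cai et al. [12] proved
$$R_s^*\asymp n^{-2\alpha/(2\alpha+1)}+\log(p)/n,\qquad R_f^*\asymp n^{-(2\alpha+1)/(2\alpha+2)}.$$
The two rates call for different tapering bandwidths, and they concluded that the two norms require different procedures. Xue and Zou [22] obtained the rates for general $h$ and gave two examples where a single bandwidth suffices. Later work treats adaptation [11,17], covariance operators [1] and tensor data [21]. All of these results concern rates. We know of no published analogue of Pinsker's exact minimax theorem [20] for these classes under the spectral norm.

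A comparison of bandwidths does not tell us whether the conflict between the norms belongs to tapering or to the problem. We answer this question as follows.

- *Exact joint optimum.* We determine the smallest spectral risk of an estimator that is asymptotically minimax under the Frobenius norm, and construct an estimator that attains it. This risk has the optimal rate, so there is no conflict between the rates.
- *A dichotomy.* For superpolynomial decay this estimator is asymptotically minimax under both norms. For polynomial decay, every estimator that is asymptotically minimax under the spectral norm has a suboptimal Frobenius *rate*.
- *Ultra-high dimensions.* The first two findings hold when $\log p$ is small relative to the bandwidth. When it is large, both minimax risks can be attained together for either type of decay.

## 2. An exact minimax theorem

We use $c,C$ for positive constants that do not depend on $n$ or $p$. The function $h$ is positive, continuous and decreasing on $[1,\infty)$, and satisfies the following condition.

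**C.** For some $\alpha\in(0,\infty]$ and every $\lambda>1$, $h(\lambda t)/h(t)\to\lambda^{-\alpha-1}$ as $t\to\infty$.

Here $\lambda^{-\infty}=0$. We call the decay *polynomial* if $\alpha<\infty$ and *superpolynomial* if $\alpha=\infty$. Let $k_f\le k_s$ be the largest solutions of
$$nh(k_f)^2=1,\qquad nk_sh(k_s)^2=1.$$
Both tend to infinity. Since $h(k_s)/h(k_f)\to0$, we have $k_f=o(k_s)$ when $\alpha<\infty$. Define
$$V_n=\begin{cases}C_\alpha k_s,&\alpha<\infty,\\ 2k_s^2/(k_s-k_f),&\alpha=\infty,\ k_s>2k_f,\\ 8k_f,&\alpha=\infty,\ k_s\le2k_f,\end{cases}\qquad C_\alpha=\Big(1+\frac1{2\alpha}\Big)^2\Big(\frac{4\alpha+4}{2\alpha+1}\Big)^{\frac{2\alpha+2}{2\alpha+1}}.$$
Let $q_\alpha=(8\alpha+3)/(8\alpha+4)$ for $1/4\le\alpha<\infty$ and $q_\alpha=(1+4\alpha^2)/(1+2\alpha)$ for $\alpha<1/4$. Note that $q_\alpha<1$.

**Theorem 1.** *Assume condition* C, *$k_s=o(p)$ and $\log p=o(k_s)$. Then $R_f^*\asymp k_f/n$, and there is an estimator with*
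$$R_f(\widehat\Sigma)\sim R_f^*,\qquad R_s(\widehat\Sigma)\sim V_n/n.\tag{1}$$

(i) *If $\alpha=\infty$, then $R_s^*\sim V_n/n$ and $R_f^*\sim2k_f/n$.*

(ii) *If $\alpha<\infty$, every estimator with $R_f(\widehat\Sigma)=o(k_s/n)$ has $R_s(\widehat\Sigma)\ge(1-o(1))V_n/n$, whereas*
$$(1/4-o(1))V_n/n\le R_s^*\le(q_\alpha^2+o(1))V_n/n.$$

The theorem follows from two lemmas. The first gives the lower bounds.

**Lemma 1.** *Assume condition* C *and $k_s=o(p)$.*

(a) *$R_f^*\ge ck_f/n$. If $\alpha=\infty$, then $R_f^*\ge(2-o(1))k_f/n$.*

(b) *Let $\alpha<\infty$. For each $\eta>0$ there is a constant $K_\eta$ such that, for large $n$, all estimators satisfy*
$$R_s(\widehat\Sigma)^{1/2}+K_\eta R_f(\widehat\Sigma)^{1/2}\ge(1-\eta)(V_n/n)^{1/2}.\tag{2}$$
*Moreover, $R_s^*\ge(1/4-o(1))V_n/n$.*

(c) *If $\alpha=\infty$, then $R_s^*\ge(1-o(1))V_n/n$.*

We next construct the estimator. To avoid boundary effects we use the cyclic distance $d(i,j)=\min(|i-j|,p-|i-j|)$. Matrices in $\mathcal H$ satisfy $|\sigma_{ij}|\le h(d(i,j))$ for $i\neq j$. A *weight* is a function $v:\{0,1,\dots\}\to[0,1]$, and $v\circ A=(v(d(i,j))a_{ij})$.

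Fix $\delta\in(0,1)$ and set
$$(\kappa,\ell)=\Big(\big(\tfrac{4\alpha+4}{2\alpha+1}\big)^{1/(2\alpha+1)},\ (k_fk_s)^{1/2}\Big)\ \text{ if }\alpha<\infty,\qquad(\kappa,\ell)=(1+\delta,\ k_f)\ \text{ if }\alpha=\infty.$$
The inner weight, the outer weight and the noise level are
$$u(t)=I(t\le\ell),\qquad w(t)=\min\Big\{1,\frac{h(t)}{h(\kappa k_s)}\Big\}I(\ell<t\le\kappa k_s/\delta),\qquad s^2=\frac2n\sum_tw(t)^2.$$

*Step 1: equalize the noise.* Let $S_0$ be the sample covariance matrix of the first $n_0=\lceil(nk_s)^{1/2}\rceil$ observations, and let $P=u\circ S_0$. Put $\Gamma=\max\{1,\lambda_{\max}(P)\}I-P$ if $\|P\|\le2$, and $\Gamma=0$ otherwise. Add independent $N(0,\Gamma)$ vectors to the remaining observations, and call their sample covariance matrix $S'$.

*Step 2: estimate the inner band.* If $\alpha=\infty$, let $\widehat B=u\circ S'-\Gamma$. If $\alpha<\infty$, take any symmetric estimator $\widehat F$ with $R_f(\widehat F)\sim R_f^*$ and let
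$$\widehat B=\arg\min\{\|A-u\circ\widehat F\|_F:\ A=A^T,\ \|A-u\circ S\|\le50(\ell/n)^{1/2}\}.\tag{3}$$

*Step 3: shrink the outer band.* Let
$$f(y)=\chi(|y|)\operatorname{sign}(y)\{|y|+(y^2-4)_+^{1/2}\}/2,$$
where $\chi$ is $0$ on $[0,2+\delta]$, $1$ on $[2+2\delta,\infty)$ and linear in between. Functions of symmetric matrices act on their eigenvalues. For $\tau\in[0,1]$ define
$$\widehat\Sigma_\tau=\widehat B+(1-\tau)\,s\,f(w\circ S'/s)+\tau\,w\circ S'.$$

**Lemma 2.** *Under the assumptions of Theorem 1, $R_f^*\le Ck_f/n$. For each $\delta$ we have $R_f(\widehat\Sigma_0)\sim R_f^*$, and $R_f(\widehat\Sigma_0)\le(2+o(1))k_f/n$ if $\alpha=\infty$. Furthermore,*
$$\limsup_{\delta\to0}\limsup_{n\to\infty}\frac{nR_s(\widehat\Sigma_\tau)}{V_n}\le\begin{cases}1,&\tau=0,\\ q_\alpha^2,&\alpha<\infty,\ \tau=\min\{1,1/(4\alpha)\}.\end{cases}$$

Letting $\delta\to0$ slowly in $\widehat\Sigma_0$ and combining the two lemmas proves Theorem 1.

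**Remark 1.** Averaging over the noise added in Step 1 removes the randomization without increasing either risk. The projection (3) amounts to clipping eigenvalues. If $\widehat F$ is instead $S$ banded at $k_f$, the procedure is fully explicit. It then keeps the spectral risk in (1) and the optimal Frobenius rate.

**Remark 2.** Several ingredients come from earlier work. Apart from the cutoff $\chi$, $f$ is the operator-norm shrinker for spiked models of Gavish and Donoho [15]; see also [14]. The outlier transition behind it is due to Baik, Ben Arous and Péché [3]; see [7] for eigenvectors and [2,4] for band matrices. Lemma 4 below gives a version for signals whose rank is small only locally. Inequality (2) is a constrained risk inequality in the spirit of Brown and Low [9]. Its proof uses a second moment weighted by an overlap, as in [6].

## 3. Consequences and examples

### 3.1. Simultaneous asymptotically minimax estimation

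Since $R_f\le R_s$ for every estimator, Theorem 1 and (2) give the following dichotomy.

**Corollary 1.** *Under the assumptions of Theorem 1, an estimator that is asymptotically minimax under both norms exists if and only if $\alpha=\infty$. If $\alpha<\infty$, every estimator with $\limsup nR_s(\widehat\Sigma)/V_n<1$ satisfies*
$$R_f(\widehat\Sigma)/R_f^*\asymp k_s/k_f\to\infty.$$
*This applies to every estimator that is asymptotically minimax under the spectral norm.*

In the examples we take $p>n$ and $\log p=o(k_s)$.

**Example 1.** Let $h(t)=t^{-\alpha-1}$, as in [12]. The spectral risk $C_\alpha n^{-2\alpha/(2\alpha+1)}$ is attainable at no asymptotic cost under the Frobenius norm. The constant $C_\alpha$ can be lowered, but lowering it by any fixed amount changes the Frobenius rate from $n^{-(2\alpha+1)/(2\alpha+2)}$ to $n^{-2\alpha/(2\alpha+1)}$.

**Example 2.** Let $h(t)=\exp(-\gamma t^{1/2})$, which gives the space $\mathcal L_\gamma$ of [22]. Then $k_s\sim k_f=\log^2(n)/(4\gamma^2)$, and one estimator attains both
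$$R_s^*\sim\frac{2\log^2n}{\gamma^2n}\qquad\text{and}\qquad R_f^*\sim\frac{\log^2n}{2\gamma^2n}.$$

**Example 3.** Let $h(t)=\exp(-\gamma\log^2t)$. Then $\log k_f=\{\log(n)/(2\gamma)\}^{1/2}$ and $k_s/k_f\to e^{1/(4\gamma)}$. The minimax risk therefore has a phase transition:
$$\frac{R_s^*}{R_f^*}\to\begin{cases}4,&\gamma\ge1/(4\log2),\\ e^{1/(2\gamma)}/(e^{1/(4\gamma)}-1),&\gamma<1/(4\log2).\end{cases}$$

### 3.2. Ultra-high dimensions

**Theorem 2.** *Assume condition* C, *$k_s=o(\log p)$ and $\log p=o(n)$. Then*
$$R_s^*\sim4\log(p)/n.$$
*Choose any $\ell$ with $k_s=o(\ell)$ and $\ell=o(\log p)$. Then $u\circ S$ is asymptotically minimax under the spectral norm, and the estimator* (3) *is asymptotically minimax under both norms.*

Suppose $\log p\asymp n^\eta$ with $0<\eta<1$. Since $k_s=n^{o(1)}$ when $\alpha=\infty$, banding at $(\log p)^{1/2}$ attains the exact spectral minimax risk for all superpolynomial decay functions at once. This strengthens Corollary 3 of [22].

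## 4. Discussion

For polynomial decay, the least favorable matrices in (2) carry a signal that is just too weak to be detected. An estimator can still lower its spectral risk by keeping a fraction of the noisy entries that hide this signal, as $\widehat\Sigma_\tau$ does. Inequality (2) shows that any such gain is paid for under the Frobenius norm. For superpolynomial decay the tapering bias is negligible, and no such gain is available.

Some questions remain open. For $\alpha<\infty$ we only bound the unconstrained spectral constant. The boundary case $\log p\asymp k_s$, which includes exponential decay with $p$ a power of $n$, is not covered. The constants are specific to Gaussian data, and the estimator in Theorem 1 uses $h$ and the eigenvalue bound.

## Appendix. Proofs

### A.1. Preliminaries

Write $k=k_s$ and $\varepsilon=(k/n)^{1/2}=kh(k)$. By condition C and monotonicity, there is $\beta>0$ with $h(\lambda t)\le C\lambda^{-1-\beta}h(t)$ for $\lambda\ge1$ and large $t$. Hence $\varepsilon\to0$ and $k_f/\sqrt n=k_fh(k_f)\to0$, and tail sums can be evaluated by dominated convergence. In particular, for $L\ge1$,
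$$\sum_{t>Lk}h(t)\le CL^{-\beta}\varepsilon,\qquad\sum_{t>Lk_f}h(t)^2\le CL^{-1}k_f/n.\tag{4}$$
If $\alpha=\infty$, these sums are $o(\varepsilon)$ and $o(k_f/n)$ already for $L=1$, and $k=n^{o(1)}$.

Call a random sequence $A_n$ *negligible* if for each $\eta>0$ there is $c>0$ with $\mathrm{pr}(\|A_n\|>\eta)\le e^{-ck}$ for large $n$.

It suffices to prove each asymptotic bound along a further subsequence of any given subsequence. So we assume that $k_f/k\to\varrho\in[0,1]$ and that $\sum_ne^{-ck}<\infty$ for all $c>0$. We take the experiments for different $n$ to be independent. Negligible sequences then tend to zero almost surely.

For $a,\theta\ge0$, let $\Psi(a,\theta)=2a$ if $\theta\le a$, and $\Psi(a,\theta)=\theta+a^2/\theta$ otherwise. When $\alpha=\infty$,
$$V_n/k\to\Psi\big(\sqrt{2\varrho},\sqrt{2(1-\varrho)}\big)^2.\tag{5}$$

A sample covariance matrix from $m$ observations can be written as $S=\Sigma^{1/2}(I+U)\Sigma^{1/2}$, where $U=\Xi^T\Xi/m-I$ and $\Xi$ is an $m\times p$ standard Gaussian matrix. For a fixed matrix $B$, diagonalizing its symmetric part and applying the Chernoff bound gives
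$$\mathrm{pr}\{|\operatorname{tr}(BU)|>\|B\|_F\Delta_m(z)\}\le2e^{-z},\qquad\Delta_m(z)=2(z/m)^{1/2}+2z/m.\tag{6}$$

We use the following *net argument*. Suppose a matrix vanishes for $d(i,j)>K$. Cut the cycle into arcs of lengths between $K$ and $3K$. The norm of the matrix is at most three times its largest block norm. Each block norm is at most twice the maximum of its bilinear form over a fixed set of at most $9^{6K}$ pairs of unit vectors.

For unit vectors $x,y$ we have $x^T(v\circ A)y=\operatorname{tr}(BA)$, where $B=v\circ(yx^T)$ and $\|B\|_F\le1$. If $\|\Sigma\|\le5$, then also $\|\Sigma^{1/2}B\Sigma^{1/2}-B\|_F\le4\|\Sigma-I\|$. So for such $\Sigma$ and $v$ vanishing beyond $K$, with probability at least $1-e^{-z}$,
$$\begin{aligned}\|v\circ(S-\Sigma)\|&\le C\Delta_m(z+K+\log p),\\ \|v\circ(S-\Sigma-U)\|&\le C\|\Sigma-I\|\,\Delta_m(z+K+\log p).\end{aligned}\tag{7}$$

Below, $G$ denotes a symmetric matrix with zero diagonal and independent $N(0,1)$ entries above it.

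**Lemma 3.** *Let $K=O(k)$, $\log p=o(k)$ and $k=o(m)$. One can couple $U$ and $G$ so that $k^{-1/2}v\circ(\sqrt m\,U-G)$ is negligible for every sequence of weights $v$ vanishing beyond $K$.*

**Proof.** Let $\xi_i$ be column $i$ of $\Xi$. Let $\Xi_i$ consist of the columns $j<i$ with $d(i,j)\le K$, and put $H_i=\Xi_i^T\Xi_i/m$. Define the corresponding entries of row $i$ of $G$ by
$$g_i=H_i^{-1/2}\Xi_i^T\xi_i/\sqrt m.$$
Given $\xi_1,\dots,\xi_{i-1}$, this vector is standard normal, so the $g_i$ are independent. Fill in the rest of $G$ independently. In these positions, row $i$ of $\sqrt m\,U-G$ equals $(H_i^{1/2}-I)g_i$.

Put $\eta_n=(\sqrt{2K}+2\sqrt k)/\sqrt m\to0$. By the Gaussian singular value bound [13], the event $\|H_i^{1/2}-I\|\le\eta_n$ fails with probability at most $2e^{-2k}$. It depends only on earlier columns. Multiply each row by the indicator of its event, and call the resulting lower triangular matrix $R$.

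For unit $x,y$, the form $x^T(v\circ R)y$ is a sum of conditionally centered Gaussian increments with variances at most $\eta_n^2x_i^2$. It is therefore sub-Gaussian with variance parameter $\eta_n^2$. The net argument gives $\|v\circ R\|\le C\eta_n\sqrt k$ with probability at least $1-e^{-k}$. Finally, the diagonal of $(m/k)^{1/2}U$ is negligible by (6) and a union bound. □

Fix a partition of the cycle into arcs of lengths between $k$ and $3k$. A sequence of orthogonal projections $Q$ is *locally small* if it is block diagonal and its largest block rank is $o(k)$. A sequence of matrices $T$ is *thin* if $\|(I-Q)T\|\to0$ for some locally small $Q$. We need three facts.

**(T1)** Sums of thin sequences are thin, and so are their right multiples by bounded sequences. By a diagonal argument, a sequence is thin if for each $\eta>0$ it is eventually within $\eta$ of a thin sequence.

**(T2)** If $A$ has bandwidth $O(k)$ and $Q$ is locally small, then $AQ$ is thin. Indeed, each of its block rows has rank $o(k)$.

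**(T3)** If $T$ has bandwidth $O(k)$ and its rows have Euclidean norms at most $\eta_n\to0$, then $T$ is thin. Indeed, each block row has at most $3k\eta_n$ singular values above $\eta_n^{1/2}$. Projecting out their left singular vectors leaves a block banded matrix of norm $O(\eta_n^{1/2})$.

Let $\omega$ be the semicircle law on $[-2,2]$. On $L^2(\omega)$, let $J$ be multiplication by the variable, let $E$ be the projection onto constants, and put $J_\theta=J+\theta E$. In the basis of Chebyshev polynomials of the second kind, $J$ has ones next to the diagonal and zeros elsewhere. It follows that the spectrum of $J_\theta$ is $[-2,2]$, together with the eigenvalue $\theta+1/\theta$ when $|\theta|>1$. Its unit eigenvector $\psi$ is proportional to $(\theta^{-j})_{j\ge0}$, so
$$\langle\psi,1\rangle^2=1-\theta^{-2}.\tag{8}$$

**Lemma 4.** *Let $v$ vanish beyond $K=O(k)$, where $\max(2K,k)<p$ and $\log p=o(k)$. Suppose $\nu^2=2\sum_{t\ge1}v(t)^2\ge ck$, and put $Z=v\circ G/\nu$. Let $Q$ be locally small and let $T$ be symmetric and thin, both nonrandom. Then $(\|Z\|-2)_+$ is negligible, and the following hold almost surely.*

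(a) *$\|Q\phi(Z)Q-(\int\phi\,d\omega)Q\|\to0$ for every continuous $\phi$.*

(b) *If $g$ is continuous and vanishes at infinity, then $g(Z+T)-g(Z)$ is thin and*
$$\|g(Z+T)-g(Z)\|\le\sup_{|\theta|\le\|T\|}\|g(J_\theta)-g(J)\|+o(1).$$

(c) *If $\limsup\|T\|\le r<\infty$, then $\limsup\|Z+T\|\le\Psi(1,r)$.*

**Proof.** The entries of $Z$ have variances $O(1/k)$, which sum to one in each row. Theorem 1.1 of [5] gives, for $0<\eta\le1/2$,
$$\mathbb E\|Z\|\le(1+\eta)\Big\{2+C\Big(\frac{\log p}{k\log(1+\eta)}\Big)^{1/2}\Big\}.$$
Gaussian concentration now gives the first claim.

(a) It suffices to treat a polynomial $\phi$. Let $\tilde\phi$ be bounded, Lipschitz and equal to $\phi$ on $[-3,3]$. The law of $Z$ is invariant under cyclic shifts and under conjugation by diagonal sign matrices. Hence $\mathbb E\tilde\phi(Z)=c_nI$. Wigner's moment computation uses only the two variance properties above, and it gives $c_n\to\int\phi\,d\omega$.

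Recall that for symmetric $A,B$ and Lipschitz $\tilde\phi$,
$$\|\tilde\phi(A)-\tilde\phi(B)\|_F\le\operatorname{Lip}(\tilde\phi)\|A-B\|_F.\tag{9}$$
By Gaussian concentration, $|x^T(\tilde\phi(Z)-c_nI)y|>\eta$ has probability at most $2e^{-c\eta^2k}$ for unit $x,y$. Nets in the ranges of all the blocks of $Q$ contain $e^{o(k)}$ pairs in total. So the blocks of $Q(\tilde\phi(Z)-c_nI)Q$ tend to zero uniformly. Eventually $\tilde\phi(Z)=\phi(Z)$, which has $O(1)$ nonzero blocks in each block row. This proves (a).

(b) Linear combinations of the functions $\rho_\zeta(y)=(\zeta-y)^{-1}$, $\zeta\notin\mathbb R$, are uniformly dense among continuous functions vanishing at infinity. So we may take $g$ to be a finite sum $\sum_\zeta c_\zeta\rho_\zeta$. Such a $g$ is Lipschitz in the spectral norm. We may therefore assume that $T=QTQ$ with $Q$ locally small.

Put $m_\zeta=\int\rho_\zeta\,d\omega$ and $\phi_\zeta(\theta)=\theta/(1-m_\zeta\theta)$. Then $|\phi_\zeta|\le1/|\operatorname{Im}m_\zeta|$ on $\mathbb R$. By (a), $D_\zeta=Q\rho_\zeta(Z)Q-m_\zeta Q\to0$. The resolvent identity gives
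$$\begin{aligned}\rho_\zeta(Z+T)-\rho_\zeta(Z)&=\rho_\zeta(Z)\phi_\zeta(T)\{I-D_\zeta\phi_\zeta(T)\}^{-1}\rho_\zeta(Z)\\&=\rho_\zeta(Z)\phi_\zeta(T)\rho_\zeta(Z)+o(1),\\ \rho_\zeta(J_\theta)-\rho_\zeta(J)&=\phi_\zeta(\theta)\rho_\zeta(J)E\rho_\zeta(J).\end{aligned}$$

Let $\pi_1,\dots,\pi_L$ be a real basis, orthonormal in $L^2(\omega)$, for the span of the real and imaginary parts of the $\rho_\zeta$. Write $\rho_\zeta=\sum_ir_{\zeta i}\pi_i$ and define
$$M_{ij}(\theta)=\sum_\zeta c_\zeta\phi_\zeta(\theta)r_{\zeta i}r_{\zeta j}.$$
The identity for $J_\theta$ shows that $\|g(J_\theta)-g(J)\|=\|M(\theta)\|$. The identity for $Z+T$ shows that
$$g(Z+T)-g(Z)=\Pi\,(M_{ij}(T))_{i,j}\,\Pi^T+o(1),\qquad\Pi=[\pi_1(Z)Q,\dots,\pi_L(Z)Q].$$
By (a), $\Pi^T\Pi=I_L\otimes Q+o(1)$. Diagonalizing $T$ gives the norm bound. Thinness follows from (T1), (T2) and polynomial approximation of the $\pi_i$.

(c) For small $\eta>0$, choose $g$ equal to $0$ for $|y|\le\Psi(1,r)+\eta$ and to $1$ for $\Psi(1,r)+2\eta\le|y|\le r+4$. Eventually $g(Z)=0$, and (b) gives $g(Z+T)\to0$. Since eventually $\|Z+T\|\le r+4$, the claim follows. □

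**Lemma 5.** *If $\ell\to\infty$ and $\ell=o(\min(n,p))$, the estimator* (3) *satisfies*
$$\sup_{\mathcal H}\big(p^{-1}\mathbb E\|\widehat B-u\circ\Sigma\|_F^2\big)^{1/2}\le R_f(\widehat F)^{1/2}+o(n^{-1/2}).$$

**Proof.** Partition $u\circ(S-\Sigma)$ as in the net argument with $K=\ell$. Let $D$ retain the blocks whose norm exceeds $16(\ell/n)^{1/2}$. By (6) with $z=15\ell$, each block is retained with probability at most $e^{-\ell}$ for large $n$. The Frobenius norm of a block has fourth moment $O(\ell^4/n^2)$. Hence
$$p^{-1}\mathbb E\|D\|_F^2\le C\ell e^{-\ell/2}/n=o(1/n).$$
The matrix $u\circ\Sigma+D$ lies in the convex set in (3). Projection onto that set is a contraction, so $\|\widehat B-u\circ\Sigma\|_F\le\|\widehat F-\Sigma\|_F+2\|D\|_F$. □

### A.2. Proof of Lemma 1

*Part I. The Frobenius risk.* Let $K\asymp k_f$, and let $b$ be a constant with $b/\sqrt n\le h(K)$. Take $\Sigma=(1-r)I+\Theta$, where $r=2Kb/\sqrt n\to0$ and $\Theta$ is symmetric. Its entries with $1\le j-i\le K$ are independent, with the cosine-squared density on $[-b/\sqrt n,b/\sqrt n]$. Its diagonal and its entries outside the band vanish. Then $\Sigma\in\mathcal H$.

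For each free entry, the prior has Fisher information $\pi^2n/b^2$ and the sample has information at most $n(1-2r)^{-2}$. By the van Trees inequality [16], the Bayes risk for that entry is at least the reciprocal of the sum. Thus
$$R_f^*\ge(2-o(1))\frac{K}{n(1+\pi^2/b^2)}.$$
We can always take $K=k_f$ and $b=1$. If $\alpha=\infty$, we can take $K=(1-\delta)k_f$ with $\delta$ arbitrarily small and $b$ arbitrarily large. This proves (a).

*Part II. Polynomial decay.* Fix a small $\delta>0$ and put $a(t)=(1-\delta)\min\{h(t),h(\kappa k)\}$. By the choice of $\kappa$,
$$2n\sum_{t\ge1}a(t)^2\to(1-\delta)^2,\qquad\frac2\varepsilon\sum_{t\ge1}a(t)\to2(1-\delta)\kappa^{-\alpha}\Big(1+\frac1\alpha\Big)=(1-\delta)C_\alpha^{1/2}.\tag{10}$$
Let $N=\lceil Lk\rceil$, and let $A$ be the $N\times N$ matrix with zero diagonal and off-diagonal entries $a(|i-j|)$. Put $r=\|A\|=O(\varepsilon)$.

For $\xi$ uniform on $\{\pm1\}^N$, let $A_\xi=(\xi_i\xi_jA_{ij})$ and $y_\xi=\xi/\sqrt N$. By (4) and (10), we can fix $L$ so that, for large $n$,
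$$y_\xi^TA_\xi y_\xi=2\sum_{1\le t<N}(1-t/N)a(t)\ge(1-2\delta)C_\alpha^{1/2}\varepsilon.\tag{11}$$
Place $A_\xi$ on a window of $N$ consecutive coordinates. Both $\Sigma_0=I/(1+r)$ and $\Sigma_\xi=(I+A_\xi)/(1+r)$ belong to $\mathcal H$.

Let $\mathcal L_\xi$ be the likelihood ratio of $\Sigma_\xi$ to $\Sigma_0$. Let $\xi'$ be an independent copy of $\xi$ and put $x_i=\xi_i\xi_i'$. A Gaussian integral gives
$$\mathbb E_0\mathcal L_\xi\mathcal L_{\xi'}=\det(I-A_\xi A_{\xi'})^{-n/2}\le e^{x^T\Lambda x/2},\qquad\Lambda_{ij}=n(A_{ij})^2+n((A^2)_{ij})^2.$$
Here we used $-\log\det(I-M)\le\operatorname{tr}M+\|M\|_F^2$ for $\|M\|\le1/2$.

Row $i$ of $\Lambda$ sums to $n(A^2)_{ii}+n(A^4)_{ii}\le n(1+r^2)(A^2)_{ii}$. By (10), $\|\Lambda\|\le1-\delta$ for large $n$. All entries of $\Lambda$ are $O(1/k)$, so $\operatorname{tr}\Lambda$ and $\|\Lambda\|_F$ are bounded.

Fix $q>1$ with $q(1-\delta)<1$. Since $\Lambda$ has nonnegative entries, replacing the signs $x_i$ by standard normals cannot decrease any term of the exponential series. Therefore
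$$\mathbb Ee^{qx^T\Lambda x/2}\le\det(I-q\Lambda)^{-1/2}\le\exp\{q\operatorname{tr}(\Lambda)/2+C\|\Lambda\|_F^2\}\le C.\tag{12}$$
Let $\Omega=\mathbb E_\xi(\mathcal L_\xi y_\xi y_\xi^T)$. The inequalities of Hölder and Khintchine give
$$\mathbb E_0\|\Omega\|_F^2\le\mathbb E\Big\{\Big(N^{-1}\sum_ix_i\Big)^2e^{x^T\Lambda x/2}\Big\}\le C/N.$$

Given $\widehat\Sigma$, let $D$ be the restriction of $\widehat\Sigma-\Sigma_0$ to the window. Among $\lfloor p/N\rfloor$ disjoint windows, choose one with $\mathbb E_0\|D\|_F^2\le2NR_f(\widehat\Sigma)$. By Cauchy–Schwarz,
$$\mathbb E_\xi\mathbb E_{\Sigma_\xi}(y_\xi^TDy_\xi)=\mathbb E_0\operatorname{tr}(D\Omega)\le CR_f(\widehat\Sigma)^{1/2}.$$
Since $\|\widehat\Sigma-\Sigma_\xi\|\ge y_\xi^TA_\xi y_\xi/(1+r)-y_\xi^TDy_\xi$, inequality (2) follows from (11).

For the last claim in (b), perturb each of the disjoint windows independently with probability $1/2$, using independent sign vectors. By (12), the Bayes error for deciding whether a given window is perturbed is at least $c>0$. The posterior factorizes over windows, and their number tends to infinity. So any rule errs in some window with probability tending to one.

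Apply this to the rule that declares a perturbation when $\|D\|>r/(2+2r)$. An error implies $\|\widehat\Sigma-\Sigma\|\ge r/(2+2r)$, and $r$ is at least the right side of (11). Letting $\delta\to0$ completes (b).

*Part III. Superpolynomial decay.* Fix $\delta\in(0,1/4)$ and integers $j,L\ge1$. Take $L$ disjoint windows of length $N=2\lceil(2j+2)k\rceil+1$. Label each window symmetrically about $0$, and set
$$H=\{i:|i|\le\delta k\},\qquad O=\{i:k_f+\delta k<|i|\le(1-2\delta)k\},\qquad x=1_H/|H|^{1/2}.$$
Let $\{B_\nu\}$ consist of the following matrices from all the windows:
$$e_ie_{i'}^T+e_{i'}e_i^T\quad(1\le i'-i\le(1-\delta)k_f),\qquad xe_i^T+e_ix^T\quad(i\in O).$$
They have disjoint supports, and $\|B_\nu\|_F^2=2$.

Let $\Theta=\sum\mu_\nu B_\nu$, with the $\mu_\nu$ independent and uniform on $[-b,b]$. Put $\Sigma=(I+\Theta/\sqrt n)/(1+r)$, where $r=bN/\sqrt n$. Both $\sqrt n\,h((1-\delta)k_f)$ and $\sqrt{nk}\,h((1-\delta)k)$ tend to infinity. We may therefore let $b\to\infty$ so slowly that $b\le k$ and $\Sigma\in\mathcal H$.

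*Reduction to a location model.* The sample covariance matrix of the $d=LN=n^{o(1)}$ coordinates in the windows is sufficient. On these coordinates, with $\Omega=I+\Theta/\sqrt n$,
$$\sqrt n\{(1+r)S-I\}=\Theta+\Omega^{1/2}(\sqrt n\,U)\Omega^{1/2}.$$
Let $\tilde G$ be $G$ plus an independent $N(0,2)$ diagonal. By [10,18], the total variation distance between $\sqrt n\,U$ and $\tilde G$ tends to zero when $d^3/n\to0$. The Kullback–Leibler divergence between the Gaussian laws of $\Omega^{1/2}\tilde G\Omega^{1/2}$ and $\tilde G$ is $O(d^2r^2)=o(1)$.

Up to $o(1)$ in all probabilities, we may thus assume that we observe $\Theta+\tilde G$. A sufficient statistic is then $Y_\nu=\mu_\nu+z_\nu$, with independent standard normal $z_\nu$.

*Symmetrization.* Put $z_\nu'=z_\nu I(|z_\nu|+|Y_\nu|\le b)$. In each window define $W=\sum z_\nu B_\nu$ and $W'=\sum z_\nu'B_\nu$. The pair $(Y_\nu,z_\nu)$ has density proportional to $e^{-z^2/2}I(|Y-z|\le b)$. So reversing the sign of $z'$ in one window, with $Y$ and $z-z'$ held fixed, preserves the joint law.

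In that window, the error of any estimator $\widehat\Theta$ is $D+W'$, where $D$ is unchanged by all such reversals. Also $\max_\pm\|D\pm W'\|\ge\|W'\|$. Hence
$$\mathrm{pr}\Big(\|\widehat\Theta-\Theta\|\ge\min_{\text{windows}}\|W'\|\Big)\ge1-2^{-L}.\tag{13}$$

The variables $z_\nu-z_\nu'$ are independent and symmetric. Their fourth moments tend to zero because $\mathrm{pr}(|\mu_\nu|+2|z_\nu|>b)\le2/b$. Latała's theorem [19] bounds the expected norm of a matrix with independent centered entries by a constant times the sum of two terms. These are the square root of the largest row or column sum of variances, and the fourth root of the sum of all fourth moments. Apply it to the upper triangle of the first type of terms. The sum of the second type has norm $\|(z-z')_O\|$. This gives $\|W-W'\|=o_P(\sqrt k)$.

*The norm of $W$.* Split $W/\sqrt k=Z+T$ according to the two types of terms. Away from the ends of the window, the row variances of $Z$ tend to $a^2=2(1-\delta)\varrho$. Moreover,
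$$T=\theta_n(y_+y_+^T-y_-y_-^T),\qquad\theta_n^2=\|z_O\|^2/k\to\theta^2=2(1-3\delta-\varrho)_+$$
in probability. The vectors $y_\pm$ are orthonormal, independent of $Z$ and supported in $|i|\le k$.

For $i\le2j$, the forms $y_\pm^TZ^iy_\pm$ and $y_+^TZ^iy_-$ do not change if $Z$ is completed to a cyclic band matrix on the window. If $\varrho>0$, apply Lemma 4(a), with $Q$ projecting onto the span of the restrictions of $y_\pm$ to the arcs. The forms converge in probability to $\int(at)^i\,d\omega(t)$ and $0$, respectively. If $\varrho=0$, the same holds because Latała's bound gives $\|Z\|=o_P(1)$. Expanding the power yields
$$\|Z+T\|^{2j}\ge y_+^T(Z+T)^{2j}y_+\to\langle1,(aJ+\theta E)^{2j}1\rangle$$
in probability. Together with (13), this gives
$$\liminf nR_s^*/k\ge(1-2^{-L})\langle1,(aJ+\theta E)^{2j}1\rangle^{1/j}.$$
As $j\to\infty$, the last factor tends to $\|aJ+\theta E\|^2=\Psi(a,\theta)^2$. Indeed, $1$ is a cyclic vector when $a>0$, and the case $a=0$ is immediate. Let $L\to\infty$ and $\delta\to0$, and use (5). □

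### A.3. Proof of Lemma 2

Banding $S$ at $k_f$ gives $R_f^*\le Ck_f/n$ by (4). Now fix $\delta$ and an arbitrary sequence $\Sigma\in\mathcal H$.

*Part I. Reduction to a Gaussian band matrix.* Given the first $n_0$ observations, $S'$ is a sample covariance matrix from $m=n-n_0\sim n$ observations with covariance $\Sigma'=\Sigma+\Gamma$. We always have $\|\Sigma'\|\le5$ and $w\circ\Gamma=0$.

Since $k=o(n_0)$ and $\ell\to\infty$, (7) and the summability of $h$ show that $P-\Sigma$ is negligible. When $\|P-\Sigma\|\le1$, we have $\|\Sigma'-I\|\le2\|P-\Sigma\|$. Thus (7) and Lemma 3 give a single $G$ such that
$$\varepsilon^{-1}v\circ(S'-\Sigma')-k^{-1/2}v\circ G\quad\text{is negligible for }v=u\text{ and }v=w.\tag{14}$$

Let $B=(1-u-w)\circ\Sigma$ be the bias. Bounding its norm by row sums and using dominated convergence gives $\limsup\|B\|/\varepsilon\le b_\delta$ and $s/\varepsilon\to s_\delta$, with the following values. For $\alpha=\infty$, $s_\delta^2=2(1+\delta-\varrho)$ and $b_\delta=0$. For $\alpha<\infty$,
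$$s_\delta^2=2\kappa\Big(1+\int_1^{1/\delta}\lambda^{-2\alpha-2}d\lambda\Big),\qquad b_\delta=2\kappa^{-\alpha}\Big(\frac1\alpha-\int_1^{1/\delta}\lambda^{-2\alpha-2}d\lambda\Big).$$
In the latter case, as $\delta\to0$,
$$s_\delta\to\kappa^{\alpha+1},\qquad b_\delta\to\kappa^{\alpha+1}/(2\alpha),\qquad s_\delta+b_\delta\to C_\alpha^{1/2}.\tag{15}$$

Put $T=w\circ\Sigma/s$ and $Z=w\circ G/(s\sqrt n)$. In both cases,
$$\sum_{t>\ell}h(t)^2=o(k_f/n).\tag{16}$$
So $T$ is thin by (T3). The sequence $B/\varepsilon$ is also thin: truncate it at distance $Lk$ and use (4), (T3) and (T1).

The function $g(y)=y-f(y)$ is continuous, is bounded by $4$ and vanishes at infinity. Approximation by resolvents shows that $g$, and hence $f$, is uniformly continuous in the spectral norm. By (14), almost surely,
$$f(w\circ S'/s)-T=D+o(1),\qquad D=f(T+Z)-T.$$
Eventually $g(Z)=Z$, and then $D=g(Z)-g(Z+T)$. Likewise $g(J)-g(J_\theta)=f(J_\theta)-\theta E$. By symmetry it suffices to bound this last operator for $\theta\ge0$.

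- If $\theta\le1$, its norm is $\theta$.
- If $\theta>1$ and $\theta+1/\theta\ge2+2\delta$, it equals $\theta(\psi\otimes\psi-E)$, which has norm $1$ by (8).
- Otherwise it is a difference of two positive operators of norm at most $\theta$, and $\theta\le1+3\sqrt\delta$.

Lemma 4(b) shows that, almost surely,
$$D\text{ is thin},\qquad\limsup\|D\|\le1+3\sqrt\delta.\tag{17}$$

*Part II. The spectral risk.* Let $\alpha<\infty$. Since $\ell=o(k)$, (3) and (7) show that $(\widehat B-u\circ\Sigma)/\varepsilon$ is negligible. Therefore
$$(\widehat\Sigma_\tau-\Sigma)/\varepsilon=(1-\tau)s_\delta D+(\tau s_\delta Z-B/\varepsilon)+o(1).$$
By (17) and Lemma 4(c), the upper limit of its norm is almost surely at most
$$(1-\tau)s_\delta(1+3\sqrt\delta)+\Psi(\tau s_\delta,b_\delta).$$
For $\tau\le1/(4\alpha)$, (15) shows that this tends to $\kappa^{\alpha+1}\{1-\tau+1/(2\alpha)+2\alpha\tau^2\}$ as $\delta\to0$. The limit equals $C_\alpha^{1/2}$ at $\tau=0$ and $q_\alpha C_\alpha^{1/2}$ at $\tau=\min\{1,1/(4\alpha)\}$.

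Now let $\alpha=\infty$. Then
$$(\widehat\Sigma_0-\Sigma)/\varepsilon=k^{-1/2}u\circ G+s_\delta D+o(1).$$
The first two terms on the right are independent, because $u$ and $w$ have disjoint supports. If $\varrho>0$, condition on the sequence $D$ and apply Lemma 4(c). The upper limit of the norm is at most
$$\Psi\big(\sqrt{2\varrho},\ (1+3\sqrt\delta)\sqrt{2(1+\delta-\varrho)}\big).$$
If $\varrho=0$, the first term is negligible by (7) and (14), so the same bound holds. As $\delta\to0$, the square of this bound converges to the limit in (5), uniformly in $\varrho$.

In both cases, (7) and $|g|\le4$ show that $\|\widehat\Sigma_\tau-\Sigma\|/\varepsilon$ has bounded fourth moments. The almost sure bounds therefore give the stated risk bounds.

*Part III. The Frobenius risk.* Let $Y=w\circ(S'-\Sigma')/s$. By (9),
$$\|f(T+Y)\|_F\le\operatorname{Lip}(f)\|T\|_F+\|f(Y)\|_F.$$
By (16), both $p^{-1}s^2\|T\|_F^2$ and $p^{-1}\|\Sigma-u\circ\Sigma\|_F^2$ are $o(k_f/n)$. By (7), (14) and the first claim of Lemma 4,
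$$p^{-1}s^2\,\mathbb E\|f(Y)\|_F^2\le s^2\,\mathbb E\{\|Y\|^2I(\|Y\|>2+\delta)\}\le Cke^{-ck}/n.$$
In view of Lemma 1(a), only $\widehat B-u\circ\Sigma$ contributes to first order.

For $\alpha<\infty$, Lemma 5 completes the proof. For $\alpha=\infty$, this error is $u\circ(S'-\Sigma')$. Its entries have conditional mean zero and conditional variance at most $(\sigma_{ii}'\sigma_{jj}'+\sigma_{ij}'^2)/m$. Its normalized risk is thus at most $(2k_f+2)\mathbb E\|\Sigma'\|^2/m\sim2k_f/n$, which matches Lemma 1(a). □

### A.4. Proof of Theorem 2

*Lower bound.* Fix $\eta\in(0,1/4)$ and put $\gamma=2(1-\eta)(\log(p)/n)^{1/2}$. Let $\Sigma$ be diagonal, with independent entries uniform on $\{1-2\gamma,1\}$.

The Bayes test for coordinate $i$ compares $S_{ii}$ with $1-\gamma+O(\gamma^2)$. By Cramér's moderate deviation theorem for $\chi_n^2$, its error probability is at least
$$\exp\{-(1+o(1))n\gamma^2/4\}=p^{-(1-\eta)^2+o(1)}.$$
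The posterior factorizes, so every rule misclassifies some coordinate with probability tending to one. Rounding the diagonal of an estimator to the nearer of the two values gives such a rule. Hence $R_s^*\ge(1-o(1))\gamma^2$. Let $\eta\to0$.

*Upper bound.* Put $A=u\circ(S-\Sigma)$. By (3) and (4), both $u\circ S-\Sigma$ and $\widehat B-\Sigma$ are within $o((\log(p)/n)^{1/2})$ of $A$ in the spectral norm.

We average over blocks as in [12]. Fix $L\ge1$ and let $N=\lceil L\ell\rceil$. Let $A_i$ retain the principal submatrix of $A$ on the arc of length $N$ starting at $i$. Then
$$A=N^{-1}\sum_iA_i+L^{-1}v\circ(S-\Sigma),\qquad v(t)=Lt\,u(t)/N\le1.$$
The first term has norm at most $\max_i\|A_i\|$, since each index lies in $N$ arcs.

Each $\|A_i\|$ is at most $(1-2\eta)^{-1}$ times the maximum of $|x^TAx|$ over an $\eta$-net of the unit vectors on its arc. Together these nets have $p^{1+o(1)}$ points. Apply (6) to them with $z=(1+\eta)\log p$, using $\|\Sigma\|\le1$, and apply (7) to the second term. With probability tending to one, uniformly over $\mathcal H$,
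$$\|A\|\le\Big\{\frac{2(1+\eta)^{1/2}}{1-2\eta}+\frac CL+o(1)\Big\}\Big(\frac{\log p}n\Big)^{1/2}.$$
The fourth moment bound from (7) transfers this to the risk. Let $\eta\to0$ and $L\to\infty$.

Finally, $R_f(\widehat B)\sim R_f^*$ by Lemma 5, Lemma 1(a) and (4). □

## References

[1] O. Al-Ghattas, J. Chen, D. Sanz-Alonso, N. Waniorek, Optimal estimation of structured covariance operators, arXiv:2408.02109.

[2] B. Au, BBP phenomena for deformed random band matrices, arXiv:2304.13047.

[3] J. Baik, G. Ben Arous, S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Ann. Probab. 33 (2005) 1643–1697.

[4] A. Bandeira, G. Cipolloni, D. Schröder, R. van Handel, Matrix concentration inequalities and free probability II. Two-sided bounds and applications, arXiv:2406.11453.

[5] A. Bandeira, R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, Ann. Probab. 44 (2016) 2479–2506.

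[6] J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu, Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization, IEEE Trans. Inform. Theory 64 (2018) 4872–4894.

[7] F. Benaych-Georges, R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, Adv. Math. 227 (2011) 494–521.

[8] P. Bickel, E. Levina, Regularized estimation of large covariance matrices, Ann. Statist. 36 (2008) 199–227.

[9] L. Brown, M. Low, A constrained risk inequality with applications to nonparametric functional estimation, Ann. Statist. 24 (1996) 2524–2535.

[10] S. Bubeck, J. Ding, R. Eldan, M. Rácz, Testing for high-dimensional geometry in random graphs, Random Structures Algorithms 49 (2016) 503–532.

[11] T. Cai, M. Yuan, Adaptive covariance matrix estimation through block thresholding, Ann. Statist. 40 (2012) 2014–2042.

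[12] T. Cai, C. Zhang, H. Zhou, Optimal rates of convergence for covariance matrix estimation, Ann. Statist. 38 (2010) 2118–2144.

[13] K. Davidson, S. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[14] D. Donoho, M. Feldman, Optimal eigenvalue shrinkage in the semicircle limit, arXiv:2210.04488.

[15] M. Gavish, D. Donoho, Optimal shrinkage of singular values, IEEE Trans. Inform. Theory 63 (2017) 2137–2152.

[16] R. Gill, B. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995) 59–79.

[17] H.-H. Huang, C.-K. Ing, R. Tsay, Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm, arXiv:2612.19313.

[18] T. Jiang, D. Li, Approximation of rectangular beta-Laguerre ensembles and large deviations, J. Theoret. Probab. 28 (2015) 804–847.

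[19] R. Latała, Some estimates of norms of random matrices, Proc. Amer. Math. Soc. 133 (2005) 1273–1282.

[20] M. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Probl. Inf. Transm. 16 (1980) 120–133.

[21] H.-X. Sun, S.X. Chen, Y. Qiu, Localization estimator for high dimensional tensor covariance matrices, arXiv:2601.06989.

[22] L. Xue, H. Zou, Minimax optimal estimation of general bandable covariance matrices, J. Multivariate Anal. 116 (2013) 45–51.
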